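# A Short Proof of the Fixed-Dimension Oracle Property for the Adaptive Overlapping Group Lasso

Claude

*Autonomous unpublished manuscript*

## Summary

Risk models for heterogeneous populations can share information across subpopulations through an adaptive overlapping group lasso penalty. Huling, Yu, Liang, and Smith (2018) showed that the resulting estimator selects the hull of the true support and has the same limiting distribution as maximum likelihood on that hull. Their setting is a canonical generalized linear model of fixed dimension, with moment conditions, comparable subpopulation sizes, and a suitably tuned penalty. We give a short, self-contained proof of their theorem. The objective is minimized over a small ball centered at the linear approximation to the oracle estimator. Two comparisons of function values then give existence, exact zeros, and the limiting distribution together. No subgradients, epi-convergence, or preliminary rate for the penalized estimator are needed. The groups may be misspecified, and the subpopulation samples, each i.i.d., may depend on one another arbitrarily.

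**Keywords:** Convexity; Exact penalization; Oracle property; Overlapping groups; Variable selection

## 1. Introduction

A covariate that predicts hospital admission among patients with one chronic condition is likely to matter for patients who have that condition and others. Huling et al. (2018) express this hierarchy through penalties on overlapping groups of coefficients. Their main result, Theorem 2, covers the case in which the hierarchy is wrong. Under the conditions recalled in Section 3, the estimator selects the *hull*, the smallest permitted pattern containing the true support, and behaves asymptotically as if the hull were known. The notion of hull comes from Jenatton, Audibert, and Bach (2011), who studied its recovery by least squares with nonadaptive weights.

An oracle property asserts both a normal limit and exact zeros, and the usual proofs obtain these separately. Fan and Li (2001) establish a convergence rate, deduce sparsity, and then expand the penalized score equations. Zou (2006) passes to a limiting objective that is infinite off a subspace, invokes epi-convergence results (Geyer, 1994; Knight and Fu, 2000), and then uses the Karush–Kuhn–Tucker conditions to obtain the zeros. Passing to a limiting objective remains a standard approach for group penalties; see Poignard (2016) and arXiv:2612.36738 (2026, Theorem B.36). Percival (2012) gives a limit theorem for the different, latent form of the overlapping penalty. A third approach solves the problem on the true support and constructs a subgradient certifying the solution (Zhou, van de Geer, and Bühlmann, 2009). The proof of Huling et al. is in an online supplement that we have not seen, so our comparison is with these three approaches.

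In this article one deterministic lemma replaces those stages. It combines two known ideas. The first, from Hjort and Pollard (1993, Lemma 2), is to trap the minimizer of a convex function in a ball around the minimizer of a quadratic approximation. The second is exact penalization: a penalty that grows away from a set faster than the rest of the objective can fall forces minimizers into that set (Clarke, 1983, Proposition 2.4.3). The associated comparison of a point with its projection also appears in Fan and Li (2001, Lemma 1) and Fan and Lv (2011).

Our contribution is to apply both ideas on the same ball, after absorbing the penalty on every truly nonzero group into the Taylor remainder. The penalty is then never differentiated, and overlap is handled by a single norm inequality. With no penalty, the same lemma supplies the rate of the maximum likelihood estimator that defines the weights. The only limit theorems needed are the law of large numbers, the central limit theorem, Slutsky's lemma, and the portmanteau theorem.

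## 2. Methodology

There are $K$ subpopulations and $p$ covariates, with $K$ and $p$ fixed. Subpopulation $k$ provides $n_k$ i.i.d. copies $(y_{ki},x_{ki})$ of a pair $(y_k,x_k)$, where $x_k\in\mathbb R^p$ and $y_k$ has conditional density

$$h(y)\exp\{y\theta_k-\phi(\theta_k)\},\qquad \theta_k=x_k^\top\beta^0_{k,\cdot}.\tag{1}$$

The cumulant function $\phi$ is convex and is set to $+\infty$ outside the natural parameter space. Nothing is assumed about dependence between subpopulations. Put $N=\sum_k n_k$.

The vector $\beta\in\mathbb R^{Kp}$ has entries $\beta_{k,j}$, and $\beta_{k,\cdot}$ is its block for subpopulation $k$. Let $\mathcal G$ be any collection of nonempty subsets of $\{1,\dots,K\}$, and write $\beta_{G,j}=(\beta_{k,j})_{k\in G}$. Norms are Euclidean for vectors and spectral for matrices. The estimator $\hat\beta$ minimizes

$$\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\bigl\{\phi(x_{ki}^\top\beta_{k,\cdot})-y_{ki}x_{ki}^\top\beta_{k,\cdot}\bigr\}+\lambda\sum_{j=1}^p\sum_{G\in\mathcal G}\lambda_{G,j}\|\beta_{G,j}\|.\tag{2}$$

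Here $\lambda=\lambda_N>0$, the weights are $\lambda_{G,j}=\|\hat\beta^{MLE}_{G,j}\|^{-\gamma}$ for a fixed $\gamma>0$, and $\hat\beta^{MLE}$ minimizes (2) without its penalty.

We use the conventions $0^{-\gamma}=\infty$ and $\infty\cdot0=0$, under which (2) is always convex. Each estimator may be any measurable choice of minimizer, and is defined arbitrarily when none exists. The proof shows that both minima are attained with probability tending to one.

## 3. Asymptotic Properties

### 3.1. Assumptions

We require the following for each $k$.

**(C.1)** The matrix $I^k=\mathrm E\{\phi''(\theta_k)x_kx_k^\top\}$ is finite and positive definite.

**(C.2)** There are an open neighborhood $\mathcal O_k$ of $\beta^0_{k,\cdot}$ and a finite function $M_k$ such that $|\phi'''(x_k^\top b)|\le M_k(x_k)$ for all $b\in\mathcal O_k$, and $\mathrm E\{M_k(x_k)\|x_k\|^3\}<\infty$.

**(C.3)** $\liminf_{N\to\infty}n_k/N>0$.

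These are the conditions of Huling et al. They write the moment condition in (C.2) for each product of three coordinates of $x_k$, which is equivalent. They also bound $n_k/N$ away from one, which we do not need.

### 3.2. Asymptotic Results

Let $J_{\cdot,j}=\{k:\beta^0_{k,j}\ne0\}$, $\hat J_{\cdot,j}=\{k:\hat\beta_{k,j}\neq0\}$, and $J_{k,\cdot}=\{j:\beta^0_{k,j}\neq0\}$. We begin with correctly specified groups.

**Theorem 1** (Huling et al., 2018). *Suppose that model (1) and (C.1)–(C.3) hold, that $\sqrt N\lambda\to0$, and that $N^{(\gamma+1)/2}\lambda\to\infty$. Suppose also that each $J_{\cdot,j}^c$ is a union, possibly empty, of members of $\mathcal G$. Then for all $j$ and $k$,*

$$\Pr(\hat J_{\cdot,j}=J_{\cdot,j})\to1,\qquad \sqrt{n_k}(\hat\beta_{k,\cdot}-\beta^0_{k,\cdot})\xrightarrow{d}Z_k,$$

*where $Z_{k,J_{k,\cdot}}\sim \mathcal N\bigl(0,(I^k_{J_{k,\cdot},J_{k,\cdot}})^{-1}\bigr)$ and the other entries of $Z_k$ are zero.*

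For arbitrary groups, define the hull by

$$H_{\cdot,j}=\Bigl(\bigcup_{G\in\mathcal G:\;G\cap J_{\cdot,j}=\varnothing}G\Bigr)^{c},\qquad H_{k,\cdot}=\{j:k\in H_{\cdot,j}\}.\tag{3}$$

**Theorem 2** (Huling et al., 2018). *Suppose that model (1) and (C.1)–(C.3) hold, that $\sqrt N\lambda\to0$, and that $N^{(\gamma+1)/2}\lambda\to\infty$. Then for any $\mathcal G$ and all $j$ and $k$,*

$$\Pr(\hat J_{\cdot,j}=H_{\cdot,j})\to1\tag{4}$$

*and*

$$\sqrt{n_k}(\hat\beta_{k,\cdot}-\beta^0_{k,\cdot})\xrightarrow{d}Z_k,\tag{5}$$

*where $Z_{k,H_{k,\cdot}}\sim \mathcal N\bigl(0,(I^k_{H_{k,\cdot},H_{k,\cdot}})^{-1}\bigr)$ and the other entries of $Z_k$ are zero.*

Complete proofs are in the Supplementary Material below. On the $\sqrt{n_k}$ scale, the objective is the sum of a quadratic, a function with small Lipschitz constant, and a steep penalty for leaving the subspace of vectors supported on the hull. Consider a small ball around the minimizer of the quadratic on that subspace. Any point of the ball off the subspace is beaten by its projection, and any boundary point on the subspace is beaten by the center. The minimum is therefore on the subspace and inside the ball.

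## 4. Discussion

The proof shows why dependence between subpopulations is harmless. It needs their scores to be jointly bounded in probability, and this follows from the marginal central limit theorems. The objective is never required to converge, so neither a joint limit of the scores nor a limit of $n_k/N$ is needed.

The model enters only through the score limit (S4) and the Taylor bound (S5). Consider, for example, the linear model $Y_k=X_k\beta^0_{k,\cdot}+e_k$. Suppose that $X_k^\top X_k/n_k\to I^k$ in probability, with $I^k$ positive definite, and that $X_k^\top e_k/\sqrt{n_k}\xrightarrow{d}\mathcal N(0,\sigma_k^2I^k)$ with $\sigma_k>0$. Taking $\phi(\theta)=\theta^2/2$ in (2) makes the cubic term in (S5) vanish. Under (C.3) and the same conditions on $\lambda$, the proof gives (4) and (5) with the covariance multiplied by $\sigma_k^2$.

As in the original theorem, $\beta^0$ is held fixed. Pötscher and Schneider (2009) explain why such limits need not hold uniformly in $\beta^0$, even for the adaptive lasso.

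## Supplementary Material

### S.1. A Deterministic Lemma

Let $q(u)=\frac12u^\top\mathcal Iu-W^\top u$ on $\mathbb R^d$, where $\mathcal I$ is symmetric with smallest eigenvalue $m>0$. Let $z$ minimize $q$ over a linear subspace $V$, and let $B$ be the closed ball in $\mathbb R^d$ with center $z$ and radius $\varepsilon>0$.

**Lemma 1.** *Let $Q:\mathbb R^d\to(-\infty,\infty]$ be convex. Suppose that on $B$ we have $Q=q+r+R$, where $r$ is real-valued and $\eta$-Lipschitz, $R$ vanishes on $V$, and $R(u)\ge a\operatorname{dist}(u,V)$. If*

$$\eta<m\varepsilon/2\qquad\text{and}\qquad a>\eta+\max_B\|\nabla q\|,\tag{S1}$$

*then $Q$ attains its minimum over $\mathbb R^d$, and every minimizer lies in $V\cap B$.*

*Proof.* Let $u\in B\setminus V$. Its orthogonal projection $v$ onto $V$ lies in $B$, because $z\in V$, and

$$Q(u)-Q(v)\ge\bigl(a-\eta-\max_B\|\nabla q\|\bigr)\|u-v\|>0.\tag{S2}$$

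Now let $v\in V\cap\partial B$. Since $\nabla q(z)$ is orthogonal to $V$,

$$Q(v)-Q(z)\ge m\varepsilon^2/2-\eta\varepsilon>0.\tag{S3}$$

On the compact set $V\cap B$ the function $Q=q+r$ is continuous, so it has a minimizer $u^*$ there. By (S2), $u^*$ minimizes $Q$ over $B$, and every minimizer over $B$ lies in $V$. By (S3), none lies on $\partial B$. Thus $u^*$ is interior to $B$ and $Q>Q(u^*)$ on $\partial B$. For $u\notin B$, the segment from $u^*$ to $u$ crosses $\partial B$, so convexity gives $Q(u)>Q(u^*)$. ∎

### S.2. Proof of Theorem 2

Use the coordinates $u_k=\sqrt{n_k}(\beta_{k,\cdot}-\beta^0_{k,\cdot})$ and $u=(u_1,\dots,u_K)$. Let $Q(u)$ be $N$ times the objective (2), and let $L(u)$ be its unpenalized part. Put $n=\min_kn_k$, so that $N/n=O(1)$ by (C.3).

**The likelihood.** With $\theta_{ki}=x_{ki}^\top\beta^0_{k,\cdot}$, define

$$W_k=\frac1{\sqrt{n_k}}\sum_i\{y_{ki}-\phi'(\theta_{ki})\}x_{ki},\qquad \hat I^k=\frac1{n_k}\sum_i\phi''(\theta_{ki})x_{ki}x_{ki}^\top.$$

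The exponential family (1) has mean $\phi'(\theta_k)$ and variance $\phi''(\theta_k)$. Hence (C.1) and the central limit theorem give

$$W_k\xrightarrow{d}\mathcal N(0,I^k).\tag{S4}$$

Define $q$ using $\mathcal I=\operatorname{diag}(I^1,\dots,I^K)$ and $W=(W_1,\dots,W_K)$, and set $\rho=1+\|W\|/m=O_p(1)$. The minimizer $z$ of $q$ over any subspace satisfies $m\|z\|^2\le z^\top\mathcal Iz=W^\top z$, so $\|z\|\le\|W\|/m$. For $\varepsilon\le1$, the ball $B$ of Lemma 1 therefore lies in $D=\{u:\|u\|\le\rho\}$, and $\max_B\|\nabla q\|\le\|\mathcal I\|\rho+\|W\|=O_p(1)$.

With probability tending to one, every $u\in D$ corresponds to coefficients $\beta_{k,\cdot}\in\mathcal O_k$ for all $k$. Taylor's theorem applied to $\phi'$ then gives

$$\sup_{u\in D}\|\nabla_{u_k}(L-q)(u)\|\le\rho\,\|\hat I^k-I^k\|+\frac{\rho^2}{2\sqrt{n_k}}\cdot\frac1{n_k}\sum_iM_k(x_{ki})\|x_{ki}\|^3.\tag{S5}$$

The right side is $o_p(1)$ by (C.1), (C.2), and the law of large numbers. So $L-q$ has Lipschitz constant $o_p(1)$ on $D$.

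**The weights.** Apply Lemma 1 to $L$, with $V=\mathbb R^{Kp}$, $r=L-q$, $R=0$, and $\varepsilon=1$. Since $\operatorname{dist}(u,V)=0$, the constant $a$ may be as large as we like. Thus, with probability tending to one, $L$ attains its minimum and does so only in $D$. On this event, on which we work from now on,

$$\|\hat\beta^{MLE}-\beta^0\|\le\rho/\sqrt n .$$

Call a pair $(G,j)$ *null* if $\beta^0_{G,j}=0$ and *active* otherwise. The last bound shows that $\lambda_{G,j}=O_p(1)$ for active pairs and that $\lambda_{G,j}\ge(\sqrt n/\rho)^\gamma$ for null pairs.

**The penalty.** Let $H=\{(k,j):k\in H_{\cdot,j}\}$ and now take $V=\{u:u_{H^c}=0\}$. By (3), $H^c$ is exactly the union of the sets $G\times\{j\}$ over null pairs. Write $Q=L+A+R$, where $A$ collects the penalty terms of the active pairs and $R$ those of the null pairs.

By the triangle inequality, $A$ is Lipschitz in $u$ with constant

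$$\frac{N\lambda}{\sqrt n}\sum_{\text{active}}\lambda_{G,j}=O_p(\sqrt N\lambda)=o_p(1).$$

Hence $r=L-q+A$ is $\eta$-Lipschitz on $D$ with $\eta=o_p(1)$.

On a null pair we have $\beta_{k,j}=u_{k,j}/\sqrt{n_k}$ for each $k\in G$. So $R$ vanishes on $V$. Since $n_k\le N$ and the null pairs cover $H^c$,

$$R(u)\ge a\sum_{\text{null}}\|u_{G,j}\|\ge a\|u_{H^c}\|=a\operatorname{dist}(u,V),\qquad a=\sqrt N\lambda\Bigl(\frac{\sqrt n}{\rho}\Bigr)^{\gamma}.$$

Here $a\to\infty$ in probability, because $N^{(\gamma+1)/2}\lambda\to\infty$, $N/n=O(1)$, and $\rho=O_p(1)$.

**Conclusion.** For each fixed $\varepsilon\in(0,1]$, condition (S1) holds with probability tending to one. By Lemma 1, with probability tending to one $Q$ attains its minimum, and the rescaled estimator $\hat u$ satisfies

$$\Pr\bigl(\hat u\in V,\ \|\hat u-z\|\le\varepsilon\bigr)\to1.\tag{S6}$$

Since $\mathcal I$ is block diagonal, the minimizer of $q$ over $V$ is given by

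$$z_{k,H_{k,\cdot}}=(I^k_{H_{k,\cdot},H_{k,\cdot}})^{-1}W_{k,H_{k,\cdot}},\qquad z_{H^c}=0.$$

Thus (S4), (S6), and Slutsky's lemma prove (5).

Because $\beta^0_{H^c}=0$, (S6) also gives $\Pr(\hat\beta_{H^c}=0)\to1$. It remains to check that $\Pr(\hat\beta_{k,j}=0)\to0$ for each $(k,j)\in H$. If $\beta^0_{k,j}\neq0$, this follows from the consistency implied by (5). If $\beta^0_{k,j}=0$, then $\sqrt{n_k}\hat\beta_{k,j}$ converges in distribution to the normal variable $Z_{k,j}$, which has positive variance. The portmanteau theorem gives

$$\limsup_{N\to\infty}\Pr(\hat\beta_{k,j}=0)\le\Pr(Z_{k,j}=0)=0.$$

There are finitely many coordinates, so (4) follows. ∎

### S.3. Proof of Theorem 1

Definition (3) always gives $J_{\cdot,j}\subseteq H_{\cdot,j}$. If $J_{\cdot,j}^c$ is a union of members of $\mathcal G$, each of those members is disjoint from $J_{\cdot,j}$, so $J^c_{\cdot,j}\subseteq H^c_{\cdot,j}$. Hence $H_{\cdot,j}=J_{\cdot,j}$ for every $j$, and Theorem 2 applies. ∎
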